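# Desingularizing functions in tame convex programming: a square root law and the one-dimensional worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a lower semicontinuous convex function on $\mathbb R^n$, definable in an o-minimal structure, whose solution set $S$ is nonempty and compact. We determine how its best error bound $\mu_f$ is related, near the optimal value, to its smallest desingularizing function $\omega_f$. The function $\mu_f$ is concave there, and $\sqrt{\mu_f}$ is desingularizing, however flat $f$ is. If $S$ is a polytope, then $\omega_f/\mu_f\to1$. In general, $\mu_f'\le\omega_f'\le\mu_f/t$ and $\int_0\omega_f'/\sqrt{\mu_f}<\infty$. When $S$ is not a polytope and the structure is closed under primitives, these are the only restrictions, up to constant factors. In particular, the exponent $1/2$ is optimal, and it may happen that no multiple of $\mu_f$ is desingularizing. This loss does not affect descent algorithms. For every such $f$, an abstract inertial method without errors is eventually dominated by a one-dimensional proximal sequence built on the best error bound of its energy.

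**Keywords:** Desingularizing function, Error bounds, Kurdyka-Łojasiewicz-Hoffman constant, O-minimal structures, Inertial methods, Complexity.

**Mathematics Subject Classification:** 90C25, 49J52, 26D10, 03C64, 65K05

## 1 Introduction

Many convergence proofs in continuous optimization rest on the Kurdyka-Łojasiewicz (KL) inequality. For a convex function $f$ on $\mathbb R^n$ with $\min f=0$, it asks for a concave function $\omega$, vanishing at $0$, such that

$$\omega'(f(x))\,d(0,\partial f(x))\ge1\quad\text{whenever }0<f(x)<r. \tag{1}$$

Such an $\omega$ is called desingularizing. It exists when $f$ is definable in an o-minimal structure and $S=\operatorname{Argmin}f$ is compact [12, 5]. This covers semialgebraic functions and those built with exponentials and logarithms. Convergence rates are expressed through $\omega$, but the existence theorems give no formula for it. What one can usually estimate is an error bound, and the best one is the canonical conditioner [16]

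$$\mu_f(t)=\sup\{d(x,S):\ f(x)\le t\}. \tag{2}$$

Balhag and Jourani [2] proposed to use $\mu_f$ itself as a desingularizing function. Under a concavity assumption, they compare an abstract inertial method with a one-dimensional proximal sequence, and they ask when concavity holds. Their argument uses the identity $\mu_f'(f(x))\|\nabla f(x)\|=1$. This identity is valid at the points of a level set that are farthest from $S$, but not everywhere: for $x_1^2+4x_2^2$ the product equals $2$ on the second axis. Only the inequality "$\ge$" is needed, however. This leads to the question studied here: *how far is $\mu_f$ from being desingularizing?*

Let us recall what is known. If $m$ is an error bound for a convex function, then $\int_0^tm(s)s^{-1}ds$ is desingularizing, provided that the integral converges [4]. An integrability condition also appears in the extension to prox-regular functions in [21]. If $m$ has moderate behaviour, that is, $tm'(t)\ge cm(t)$, then $m/c$ is desingularizing [6]. These results say nothing about the bound $m(t)=1/\ln(1/t)$, which occurs in exponential cone programming [13]. For arbitrary convex functions some restriction is unavoidable, since the KL inequality can fail in the plane [4]. At isolated minimizers of analytic or semialgebraic functions, growth is known to determine the exponents of the gradient inequalities [11, 10, 17]. For $\mathcal C^2$ functions with quadratic growth, the local constants agree as well [18]. The smallest desingularizing function $\omega_f$ is described in terms of slopes in [4, 20].

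We answer the question for definable convex functions with compact solution set. Near $0$, the function $\mu_f$ is concave and

$$\mu_f'(t)\le\omega_f'(t)\le\frac{\mu_f(t)}t,\qquad\int_0\frac{\omega_f'(t)}{\sqrt{\mu_f(t)}}\,dt<\infty. \tag{3}$$

The first two inequalities are essentially those of [2, 4]. The third relation is new, and we call it the square root law. It implies that *the square root of every definable concave error bound is desingularizing*, with no moderation or integrability assumption. What more can be said depends only on the shape of $S$.

- If $S$ is a polytope, then $\omega_f'/\mu_f'\to1$. Thus $\mu_f$ is asymptotically the smallest desingularizing function.
- If $S$ is not a polytope, every definable pair of concave functions allowed by (3) occurs with solution set $S$, up to constant factors. Here the structure may have to be enlarged so as to contain primitives.

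The upper estimates follow a curve of almost minimal slope, an idea taken from [12, 7, 4]. The new ingredient is to follow the unit normal along this curve too. While the normal is frozen, convexity prevents the curve from advancing by more than $\mu_f$ in that direction. The error made by freezing it is a product of two lengths, and balancing the two terms produces the square root.

The loss for non-polyhedral $S$ is caused by points that approach $S$ tangentially. We show that descent sequences avoid such points. For definable convex functions and in the absence of errors, this yields length and complexity estimates of the kind proposed in [2], even when no multiple of the conditioner is desingularizing.

The paper is organized as follows. Section 2 collects the notation and the facts from o-minimal geometry that we use. Section 3 contains the square root law (Theorem 3.5), the polyhedral case (Theorem 3.8) and the classification (Theorem 3.10). Section 4 is devoted to algorithms.

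## 2 Notation and preliminaries

The space $\mathbb R^n$ carries the Euclidean norm. We write $P_S$ for the projection onto a closed convex set $S$, and $|\partial f|(x)=d(0,\partial f(x))$, with $d(0,\emptyset)=+\infty$. For positive functions of $t>0$, the notation $g\lesssim h$ means that $g/h$ is bounded near $0$. We write $g\asymp h$ when $g\lesssim h\lesssim g$, and $g\sim h$ when $g/h\to1$ at $0$.

We fix an o-minimal structure on the real field and use the following facts [8, 9].

**(O1)** Sets described by first-order formulas involving definable sets are definable. A definable family of nonempty sets has a definable selection.

**(O2)** Given $k$, the domain of a definable function of one variable splits into finitely many points and open intervals, and the function is $\mathcal C^k$ and monotone on each interval. In a definable family, the number of pieces is bounded. In particular, a definable function on $(0,r)$ has a limit in $[-\infty,+\infty]$ at $0$ and a constant sign near $0$. A definable subset of $(0,\infty)$ that accumulates at $0$ contains an interval $(0,r)$.

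**(O3)** A definable function on $\mathbb R^n$ is $\mathcal C^3$ on a dense open definable set, which has finitely many connected components.

We call the structure *closed under primitives* if the primitives of continuous definable functions on intervals are definable. Every o-minimal structure is contained in such a structure [19].

Let $g,h$ be positive and definable, with $h$ integrable near $0$. Since $g/h$ has a limit,

$$\lim_{t\to0}\frac{g(t)}{h(t)}=\lim_{t\to0}\frac{\int_0^tg}{\int_0^th}. \tag{4}$$

A bounded definable curve $\gamma$ on $(0,r)$ has a limit $\gamma(0)$ and finite length near $0$, because its coordinates are monotone there. Either it is constant near $0$, or its unit tangent has a limit $w$. Integrating $\langle\dot\gamma,w\rangle$ in the second case, we obtain in both cases

$$\int_0^t\|\dot\gamma\|\le(1+o(1))\,\|\gamma(t)-\gamma(0)\|. \tag{5}$$

Throughout, a **tame convex function** is a definable, lower semicontinuous, convex function $f:\mathbb R^n\to[0,+\infty]$ such that $S=[f=0]$ is nonempty, compact and different from $\operatorname{dom}f$. All its sublevel sets are compact.

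**Lemma 2.1** *Let $f$ be a tame convex function and $x\in\operatorname{dom}f$. For $0<\tau<f(x)$, let $x_\tau$ be the projection of $x$ onto $[f\le\tau]$. Then*

$$f(x_\tau)=\tau,\qquad|\partial f|(x_\tau)\le|\partial f|(x),\qquad\|x_\tau-\bar x\|\le\|x-\bar x\|\quad\forall\bar x\in S.$$

*If $0<t<f(x)$ and $g$ is continuous with $1/|\partial f|(x_\tau)\le g(\tau)$ on $(t,f(x))$, then $\|x-x_t\|\le\int_t^{f(x)}g$.*

**Proof.** By Slater's condition, $x_\tau$ minimizes $\frac12\|\cdot-x\|^2+\lambda f$ over $\operatorname{dom}f$ for some $\lambda\ge0$ with $\lambda(f(x_\tau)-\tau)=0$. As $x_\tau\ne x$, we have $\lambda>0$. So $f(x_\tau)=\tau$ and $p_\tau:=(x-x_\tau)/\lambda\in\partial f(x_\tau)$. The monotonicity of $\partial f$ gives $\|p_\tau\|\le|\partial f|(x)$. The third assertion holds because the projection is nonexpansive and fixes $\bar x$.

The function $\rho(\tau)=d(x,[f\le\tau])$ is finite and convex on $[0,\infty)$, and $\rho(f(x))=0$. If $f(y)\le\tau'$, then

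$$\|x-y\|\ge\frac{\langle p_\tau,x-y\rangle}{\|p_\tau\|}\ge\rho(\tau)-\frac{\tau'-\tau}{\|p_\tau\|}.$$

Hence $-\rho'(\tau)=1/\|p_\tau\|\le g(\tau)$ for almost every $\tau\in(t,f(x))$, and it remains to integrate. ⊠

## 3 Kurdyka-Łojasiewicz desingularizing function

In this section, $f$ is a tame convex function unless otherwise stated.

### 3.1 The canonical conditioner and the smallest desingularizing function

Let $\mathcal K$ be the set of continuous concave functions $m$, defined on some interval $[0,r]$, with $m(0)=0$, that are $\mathcal C^1$ on $(0,r]$ with $m'>0$.

**Definition 3.1** *A function $\omega\in\mathcal K$ is desingularizing for $f$ if (1) holds for some $r>0$. A conditioner of $f$ is a definable $m\in\mathcal K$ such that $m\ge\mu_f$ near $0$.*

For $t>0$, $\bar x\in S$ and $R>0$, we set

$$\sigma_f(t;\bar x,R)=\sup\Big\{\frac1{\|p\|}:\ p\in\partial f(x),\ f(x)\ge t,\ \|x-\bar x\|\le R\Big\},$$

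with $\sup\emptyset=0$. We write $\sigma_f(t)$ when the constraint $\|x-\bar x\|\le R$ is dropped. These functions are definable and nonincreasing in $t$. By Lemma 2.1, they do not change if "$f(x)\ge t$" is replaced by "$f(x)=t$".

So $\omega\in\mathcal K$ is desingularizing if and only if $\omega'\ge\sigma_f$ near $0$. We shall see that $\sigma_f$ is positive and integrable near $0$. The smallest desingularizing function near $0$ is therefore

$$\omega_f(t)=\int_0^t\sigma_f,$$

which is the exact modulus of [20].

**Proposition 3.2** *The function $\mu_f$ is concave near $0$, and it is a conditioner of $f$. Moreover, $\sigma_f(t)\le\mu_f(t)/t$ for all $t>0$, and $\mu_f'\le\sigma_f$ near $0$.*

**Proof.** Write $\mu=\mu_f$. Moving a point $x$ toward $P_Sx$ shows that $\mu(\lambda t)\ge\lambda\mu(t)$ for $\lambda\in[0,1]$. So $\mu(t)/t$ is nonincreasing, as in [2], and $\mu(t)>0$ for $t>0$. By compactness, $\mu(t)\to0$ as $t\to0$.

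By (O2), $\mu$ is $\mathcal C^2$ on some $(0,r]$, with $\mu'>0$ and $\mu''$ of constant sign. If $\mu''$ were positive, then $\mu(t)/t$ would be strictly increasing. So $\mu$ is concave on $[0,r]$.

If $f(x)=t$ and $p\in\partial f(x)$, then $t\le\langle p,x-P_Sx\rangle\le\|p\|\mu(t)$. This gives $\sigma_f(t)\le\mu(t)/t$.

Finally, let $0<t<r$. Take $x\in[f\le t]$ with $d(x,S)=\mu(t)$, and set $u=(x-P_Sx)/\mu(t)$. For $y\in[f\le r]$,

$$\langle u,y-x\rangle\le d(y,S)-d(x,S)\le\mu(f(y))-\mu(t)\le\mu'(t)(f(y)-t).$$

The choice $y=x$ gives $f(x)=t$. By convexity, the inequality between the extreme terms extends to all $y$. Hence $u/\mu'(t)\in\partial f(x)$ and $\sigma_f(t)\ge\mu'(t)$. ⊠

### 3.2 The square root law

A *level curve* on an interval $I\subset(0,\infty)$ is a pair $(\theta,p)$ of $\mathcal C^1$ maps such that $f(\theta(t))=t$ and $p(t)\in\partial f(\theta(t))$. Its normal is $\nu=p/\|p\|$. The subgradient inequality gives $\langle p(t),\theta(t')-\theta(t)\rangle\le t'-t$ for $t'$ on both sides of $t$. Differentiating, and also applying the subgradient inequality to points of $S$, we obtain

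$$\langle\nu,\dot\theta\rangle=\frac1{\|p\|},\qquad\langle\nu,y-\theta\rangle\le0\quad\forall y\in S. \tag{6}$$

**Lemma 3.3** *Let $(\theta,p)$ be a level curve on $I$. Suppose that $\theta$ and $\nu$ have finite lengths $A$ and $B$, and that $d(\theta(t),S)\le D$ on $I$. Then*

$$\int_I\frac{dt}{\|p(t)\|}\le D+2\sqrt{ABD}.$$

**Proof.** We may assume that $I$ is compact. Let $N$ be the smallest positive integer with $N\ge\sqrt{AB/D}$. Split $I$ into $N$ intervals, on each of which $\nu$ has length at most $B/N$. Let $[a,b]$ be one of them, and let $A_{a,b}$ be the length of $\theta$ on it. By (6),

$$\int_a^b\frac{dt}{\|p\|}=\langle\nu(a),\theta(b)-\theta(a)\rangle+\int_a^b\langle\nu-\nu(a),\dot\theta\rangle.$$

The last integral is at most $A_{a,b}B/N$. With $y=P_S\theta(b)$, the second relation in (6) gives

$$\langle\nu(a),\theta(b)-\theta(a)\rangle\le\langle\nu(a),\theta(b)-y\rangle\le D.$$

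Summing over the intervals, we get $\int_Idt/\|p\|\le ND+AB/N\le D+2\sqrt{ABD}$. ⊠

The first consequence holds at all levels and on all balls centered in $S$.

**Theorem 3.4** *There is a constant $C$ such that, for all $\bar x\in S$, $R>0$ and $t>0$,*

$$\int_0^t\sigma_f(\tau;\bar x,R)\,d\tau\le C\Big(\mu_f(t)+\sqrt{R\,\mu_f(t)}\Big). \tag{7}$$

*One constant serves for all the members of a definable family of tame convex functions.*

**Proof.** Whenever $\sigma_f(\tau;\bar x,R)>0$, choose $\theta$ and $p\in\partial f(\theta)$ such that

$$f(\theta)=\tau,\qquad\|\theta-\bar x\|\le R,\qquad\sigma_f(\tau;\bar x,R)\le2/\|p\|.$$

By (O1), this can be done definably in $\tau$, $\bar x$, $R$ and the parameter of the family. By (O2), the set of these $\tau$ is, up to finitely many points, a union of at most $N$ open intervals on which $(\theta,p)$ is a level curve and all coordinates of $\theta$ and $\nu$ are monotone. The number $N$ does not depend on the parameters.

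On each interval, $\theta$ has length at most $2nR$ and $\nu$ has length at most $2n$. Apply Lemma 3.3 with $D=\mu_f(t)$ to the part of each interval that lies in $(0,t)$. The integral in (7) is then at most $2N\big(\mu_f(t)+4n\sqrt{R\mu_f(t)}\big)$. ⊠

**Theorem 3.5 (Square root law)** *For all small $r>0$,*

$$\int_0^r\frac{\sigma_f(t)}{\sqrt{\mu_f(t)}}\,dt<\infty. \tag{8}$$

*Consequently, $\omega_f=o(\sqrt{\mu_f})$, and $\sqrt m$ is desingularizing for every conditioner $m$ of $f$.*

**Proof.** By (O1) and (O2), there is a definable level curve on some $(0,r]$ with $\sigma_f\le2/\|p\|$. Both $\theta$ and $\nu$ are bounded, so they have finite length.

For large $j$, define $t_j$ by $\mu_f(t_j)=4^{-j}$. Let $A_j,B_j$ be the lengths of $\theta,\nu$ on $[t_{j+1},t_j]$. Lemma 3.3 gives

$$\int_{t_{j+1}}^{t_j}\frac{\sigma_f}{\sqrt{\mu_f}}\le2^{j+2}\Big(4^{-j}+2^{1-j}\sqrt{A_jB_j}\Big)\le4\,(2^{-j}+A_j+B_j).$$

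The right-hand side is summable, which proves (8). Next,

$$\omega_f(t)\le\sqrt{\mu_f(t)}\int_0^t\frac{\sigma_f}{\sqrt{\mu_f}}=o\big(\sqrt{m(t)}\big).$$

By (4), $\sigma_f/(\sqrt m)'\to0$. Hence $(\sqrt m)'\ge\sigma_f$ near $0$. ⊠

**Remark 3.6**

1. The compactness of $S$ is no restriction for local statements. Add to $f$ the indicator function of a closed ball centered at a minimizer. This changes neither $d(x,S)$ on the ball nor $\partial f$ in its interior.

2. Convexity cannot simply be dropped. Let $f(x,y)=\min\{3y^2,\ y^2+(y-x^k)^2\}$ with an integer $k\ge1$. This function vanishes exactly on $S=\{y=0\}$, and $f\ge d(\cdot,S)^2$. On the curve $y=x^k/2$, $x>0$, we have $f=x^{2k}/2$ and $\|\nabla f\|=kx^{2k-1}$. So any desingularizing function at the origin satisfies $\omega(t)\gtrsim t^{1/(2k)}$, where $k$ is arbitrary.

### 3.3 Kurdyka-Łojasiewicz-Hoffman constant

The bounded Kurdyka-Łojasiewicz-Hoffman constant of [2] is the infimum of $\mu_f'(f(x))|\partial f|(x)$ over $[0<f<r]$. Its limit as $r\to0$ is

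$$\kappa_f=\lim_{t\to0}\frac{\mu_f'(t)}{\sigma_f(t)}\in[0,1].$$

A multiple of $\mu_f$ is desingularizing if and only if $\kappa_f>0$. By (4), $\kappa_f=1$ if and only if $\omega_f\sim\mu_f$.

#### 3.3.1 Nontangential regions and polyhedral solution sets

**Theorem 3.7** *Let $m$ be a conditioner of $f$, and let $\bar x\in S$, $K>0$ and $\kappa\in(0,1)$. There is $r>0$ such that*

$$m'(f(x))\,|\partial f|(x)\ge\kappa\quad\text{whenever }0<f(x)<r\text{ and }\|x-\bar x\|\le K\,m(f(x)).$$

**Proof.** Suppose the contrary. The levels at which the assertion fails form a definable set that accumulates at $0$. By (O1) and (O2), there is a definable level curve near $0$ with $m'(t)\|p(t)\|<\kappa$ and $\|\theta(t)-\bar x\|\le Km(t)$.

By (5), the length of $\theta$ on $(0,t]$ is $O(m(t))$. The length of $\nu$ on $(0,t]$ tends to $0$. Lemma 3.3 with $D=m(t)$ gives

$$\frac{m(t)}\kappa\le\int_0^t\frac{d\tau}{\|p\|}\le(1+o(1))\,m(t),$$

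a contradiction. ⊠

**Theorem 3.8** *If $S$ is a polytope, then $\kappa_f=1$. Thus $(1+\varepsilon)\mu_f$ is desingularizing for every $\varepsilon>0$.*

**Proof.** Suppose that $\kappa_f<\kappa<1$. As above, there is a definable level curve near $0$ with $\mu_f'\|p\|<\kappa$. Write $\theta=q+e$, where $q=P_S\theta$. Since $\|e(t)\|\le\mu_f(t)$, relation (5) gives

$$\int_0^t\langle\nu,\dot e\rangle\le(1+o(1))\,\mu_f(t). \tag{9}$$

Write $S=\{x:\langle a_i,x\rangle\le b_i,\ i=1,\dots,N\}$ with unit vectors $a_i$, and let $q(0)$ be the limit of $q$.

- If the constraint $i$ is active at $q(0)$, then $\langle a_i,q(t)\rangle$ is monotone near $0$, is at most $b_i$, and tends to $b_i$. Hence $\langle a_i,\dot q\rangle\le0$ near $0$.
- For the other constraints, there is $c>0$ such that $\langle a_i,q(t)\rangle\le b_i-c$ near $0$.

It follows that $q+c\,\dot q/\|\dot q\|\in S$ for all small $t$ with $\dot q\ne0$. Inserting this point in (6), we get $c\langle\nu,\dot q\rangle\le\|\dot q\|\langle\nu,e\rangle\le\|\dot q\|\mu_f$. Therefore

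$$\int_0^t\langle\nu,\dot q\rangle\le\frac{\mu_f(t)}c\int_0^t\|\dot q\|=o(\mu_f(t)). \tag{10}$$

Adding (9) and (10), we obtain $\mu_f(t)/\kappa\le\int_0^td\tau/\|p\|\le(1+o(1))\mu_f(t)$, a contradiction. ⊠

This theorem covers unique minimizers. It also covers the LASSO and SLOPE problems, whose solution sets are polytopes [2].

#### 3.3.2 Non-polyhedral solution sets

Let $S$ be a nonempty compact convex definable set that is not a polytope, and let $h$ be its support function. We construct functions whose sublevel sets grow by a cap that slides along a curved part of $S$.

Let $U$ be the set given by (O3) for $h$. If $\nabla^2h$ vanished on $U$, then $\nabla h$ would take finitely many values $q_i\in S$ there. We would get $h=\max_i\langle\cdot,q_i\rangle$ on $U$, hence everywhere, and $S$ would be a polytope.

By homogeneity, there is therefore a unit vector $u_0$ near which $h$ is $\mathcal C^3$, with $\nabla^2h(u_0)\neq0$. This matrix is positive semidefinite and annihilates $u_0$. Choose a unit vector $u_1\perp u_0$ with $\langle\nabla^2h(u_0)u_1,u_1\rangle>0$, and set

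$$u(v)=\frac{u_0+vu_1}{\sqrt{1+v^2}},\qquad q(v)=\nabla h(u_0+vu_1),\qquad k(v)=h(u_0+vu_1).$$

Fix $v_0\in(0,1/4]$ such that $q$ is $\mathcal C^2$ and $k''>0$ on $[-2v_0,2v_0]$. Then $q(v)\in S$, and $u(v)$ is an outer unit normal to $S$ at $q(v)$. Taylor's formula gives

$$E(w,v):=h(u(w))-\langle u(w),q(v)\rangle=\frac1{\sqrt{1+w^2}}\int_v^w(w-s)k''(s)\,ds.$$

So there are $c_0,C_0>0$ such that, for $0\le v_1\le v_2\le w\le2v_0$,

$$E(w,v_2)\le C_0(w-v_2)^2,\qquad E(w,v_1)-E(w,v_2)\ge c_0(v_2-v_1)(w-v_1). \tag{11}$$

For any unit vector $\xi$, the function $\psi=h(\xi)-\langle\xi,q(\cdot)\rangle$ is nonnegative on $[-2v_0,2v_0]$, and $|\psi''|\le\max\|q''\|$. Expanding $\psi(v\pm\delta)\ge0$, we find a constant $C_1$ such that, for $v\in[0,v_0]$ and $0<\delta\le v_0$,

$$h(\xi)-\langle\xi,q(v)\rangle\le\delta^2\ \Longrightarrow\ |\langle\xi,q'(v)\rangle|\le C_1\delta. \tag{12}$$

Now let $m\in\mathcal K$ be definable. Let $v(t)$ be a definable, continuous, increasing function with $v(0)=0$. Choose $t_0>0$ so that $m$ and $v$ are $\mathcal C^1$ on $(0,t_0]$, with $v(t_0)\le v_0$ and $m(t_0)\le v_0^2$. Define

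$$\theta(t)=q(v(t))+m(t)\,u(v(t)),\qquad\mathcal G=(S\times\{0\})\cup\{(\theta(t),t):0\le t\le t_0\},$$

$$f(x)=\min\{\tau:\ (x,\tau)\in\operatorname{co}\mathcal G\}, \tag{13}$$

with $\min\emptyset=+\infty$. For a unit vector $\xi$, put $G_\xi(t)=\langle\xi,\theta(t)\rangle-h(\xi)$.

**Lemma 3.9** *The function (13) is a tame convex function with solution set $S$, and $\mu_f=m$ on $[0,t_0]$. For $t\in(0,t_0]$, the number $\sigma_f(t)$ is the supremum of the $\lambda>0$ with the following property: for some unit vector $\xi$, the maximum of $G_\xi(\tau)-\lambda\tau$ over $[0,t_0]$ is nonnegative and is attained at some $\tau\ge t$.*

**Proof.** The set $\operatorname{co}\mathcal G$ is compact, and it is definable by Carathéodory's theorem. So $f$ is lower semicontinuous, convex and definable.

The inequality $d(x,S)\le m(\tau)$ holds on $\mathcal G$ and defines a convex set. Hence $d(x,S)\le m(f(x))$ on $\operatorname{dom}f$, and $[f=0]=S$. Since $d(\theta(t),S)=m(t)$ and $f(\theta(t))\le t$, we get $f(\theta(t))=t$ and $\mu_f=m$ on $[0,t_0]$.

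We have $\xi/\lambda\in\partial f(x)$ if and only if $(x,f(x))$ maximizes $\langle\xi,y\rangle-\lambda\tau$ over $(y,\tau)\in\operatorname{co}\mathcal G$. A maximizer of height at least $t$ exists in $\operatorname{co}\mathcal G$ if and only if one exists in $\mathcal G$. The latter must be of the form $(\theta(\tau),\tau)$. Since the maximum over $S\times\{0\}$ equals $h(\xi)$, the last assertion follows. ⊠

**Theorem 3.10 (Classification)** *Assume that the structure is closed under primitives. Let $S$ be a nonempty compact convex definable set. Let $m\in\mathcal K$ be definable, and let $\sigma$ be a positive, nonincreasing, definable function on some $(0,r)$. Consider the property*

**(R)** *there is a tame convex function $f$ with solution set $S$, such that $\mu_f=m$ near $0$ and $\omega_f'\asymp\sigma$.*

1. *If $S$ is a polytope, then (R) holds if and only if $\sigma\asymp m'$.*
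2. *If $S$ is not a polytope, then (R) holds if and only if*
$$m'\lesssim\sigma\lesssim\frac mt\qquad\text{and}\qquad\int_0\frac\sigma{\sqrt m}<\infty. \tag{14}$$
3. *If (R) holds and $m\gtrsim\sqrt t$, there is also a real-valued tame convex function $F$ with Lipschitz gradient and solution set $S$, such that $\mu_F\asymp m$ and $\omega_F'\asymp\sigma$.*

**Proof.** 1. This follows from Theorem 3.8. For existence, take $f=m^{-1}(d(\cdot,S))$ on a closed neighbourhood $\{d(\cdot,S)\le\delta\}$, and $+\infty$ elsewhere.

2. Necessity follows from Proposition 3.2 and Theorem 3.5. Conversely, assume (14), and apply (13) with

$$v(t)=\int_0^t\frac\sigma{\sqrt m}.$$

Take $t_0$ so small that $m'\le C_2\sigma$ and $t\sigma\le C_2m$ on $(0,t_0]$, for some constant $C_2$. By Lemma 3.9, it remains to show that $\sigma_f\asymp\sigma$.

*Upper estimate.* Let $\xi$, $\lambda$ and $\tau\ge t$ be as in Lemma 3.9. Since $G_\xi(\tau)\ge0$, we have $h(\xi)-\langle\xi,q(v(\tau))\rangle\le m(\tau)$. Thus (12) applies with $\delta=\sqrt{m(\tau)}$. Maximality at $\tau>0$ gives $\lambda\le G_\xi'(\tau)$. Using $\|u'\|\le1$ and $m\le\sqrt m$, we obtain

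$$\lambda\le m'(\tau)+v'(\tau)\big(m(\tau)+C_1\sqrt{m(\tau)}\big)\le(C_2+1+C_1)\,\sigma(\tau).$$

As $\sigma(\tau)\le\sigma(t)$, it follows that $\sigma_f(t)\le(C_2+1+C_1)\sigma(t)$.

*Lower estimate.* Fix $\varepsilon\in(0,1)$ with $C_0\varepsilon^2+c_0C_2\varepsilon\le1/2$. For $t\in(0,t_0]$, set

$$w=v(t)+\varepsilon\sqrt{m(t)},\qquad\xi=u(w),\qquad\lambda=c_0\varepsilon\,\sigma(t).$$

Then $w\le2v_0$ and

$$G_\xi(\tau)=m(\tau)\langle u(w),u(v(\tau))\rangle-E(w,v(\tau)). \tag{15}$$

On $[0,t]$, the scalar product in (15) equals $\cos(\arctan w-\arctan v(\tau))$. It is nondecreasing in $\tau$ and at least $1/2$. By (11), for $\tau\le t$,

$$G_\xi(t)-G_\xi(\tau)\ge c_0\varepsilon\sqrt{m(t)}\int_\tau^t\frac\sigma{\sqrt m}\ge\lambda(t-\tau).$$

So the maximum of $G_\xi(\tau)-\lambda\tau$ over $[0,t_0]$ is attained at some $\tau\ge t$. It is nonnegative, because

$$G_\xi(t)-\lambda t\ge\big(\tfrac12-C_0\varepsilon^2-c_0C_2\varepsilon\big)m(t)\ge0.$$

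Lemma 3.9 gives $\sigma_f(t)\ge c_0\varepsilon\,\sigma(t)$.

3. Let $F(y)=\min_x\{f(x)+\frac12\|y-x\|^2\}$. It is a tame convex function with Lipschitz gradient and solution set $S$, and $\mu_f(t)\le\mu_F(t)\le\mu_f(t)+\sqrt{2t}$. Thus $\mu_F\asymp m$.

Every $y$ can be written as $x+p$ with $p\in\partial f(x)$. For any such pair, $\nabla F(x+p)=p$ and $F(x+p)=f(x)+\frac12\|p\|^2$. Hence

$$\sigma_f(t)\le\sigma_F(t)\le\max\{\sigma_f(t/2),\ t^{-1/2}\}.$$

The positive definable function $t\sigma(t)$ tends to $0$, so it is increasing near $0$. This gives $\sigma(t/2)\le2\sigma(t)$. Finally, $t^{-1/2}\lesssim m'\lesssim\sigma$ by (4). So $\sigma_F\asymp\sigma$. ⊠

**Example 3.11** Assume that the structure is closed under primitives. Let $L=\ln(1/t)$ and $a,b>0$. We look for tame convex functions with solution set $S$ such that $\mu_f=L^{-a}$ and $\omega_f\asymp L^{-b}$. If $S$ is a polytope, they exist only for $b=a$. Otherwise, Theorem 3.10 with $\sigma=t^{-1}L^{-b-1}$ shows that they exist exactly when

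$$a-1\le b\le a\qquad\text{and}\qquad b>a/2.$$

Taking $a=1$ and $b$ close to $1/2$, we see that the exponent $1/2$ in Theorem 3.5 cannot be increased. By item 3, this remains true for functions with Lipschitz gradient.

**Corollary 3.12** *For a nonempty compact convex definable set $S$, the following assertions are equivalent:*

1. *$S$ is a polytope;*
2. *$\kappa_f=1$ for every tame convex function $f$ with solution set $S$.*

*If the structure is closed under primitives, they are also equivalent to:*

3. *$\kappa_f>0$ for every tame convex function $f$ with Lipschitz gradient and solution set $S$.*

**Proof.** By Theorem 3.8, the first assertion implies the other two. Suppose that $S$ is not a polytope. Example 3.11 with $a=1$ and $b=3/4$ disproves the third assertion.

For the second, use (13) with $m=\sqrt t$ and $v=t^{1/8}$, which are definable in every structure. Fix $\varepsilon\in(0,1)$, and take $\xi=u(v(t))$ and $\lambda=t^{-1/2}$. Then $G_\xi(t)-\lambda t=0$. For small $t$ and $\tau\le(1-\varepsilon)t$, relation (11) gives

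$$G_\xi(\tau)\le\sqrt t-c_0\,(t^{1/8}-\tau^{1/8})^2<0.$$

By Lemma 3.9, $\sigma_f((1-\varepsilon)t)\ge t^{-1/2}$. Since $\varepsilon$ is arbitrary and $\sigma_f\le\mu_f/t$, we get $\sigma_f\sim t^{-1/2}$. Thus $\kappa_f=1/2$. ⊠

## 4 Convergence analysis of descent methods for tame convex functions

Let $f$ be a tame convex function, possibly nonsmooth, with no assumption on the shape of $S$. As in [2], consider

$$H(x,y)=f(x)+\tfrac12\|x-y\|^2.$$

This is a tame convex function with solution set $S_H=\{(x,x):x\in S\}$. Testing the points $(\bar x,\bar x+w)$ with $\bar x\in S$ shows that

$$\mu_H(t)\ge\sqrt t. \tag{16}$$

Let $(x_k)_{k\ge0}$ be a sequence in $\mathbb R^n$ and $(z_k)_{k\ge1}$ a sequence in $\operatorname{dom}H$. Put $\Delta_k=\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|$ and $H_k=H(z_k)$. We assume that there are $a,c,c_1,c_2>0$ such that, for all $k\ge1$:

**(H1)** $a\Delta_k^2\le H_k-H_{k+1}$;

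**(H2)** $c\min\{|\partial H|(z_k),\,|\partial H|(z_{k+1})\}\le\Delta_k$;

**(H3)** $\|z_k-(x,x)\|\le c_1\|x_k-x\|+c_2\|x_{k-1}-x\|$ for all $x\in\mathbb R^n$.

Schemes of this type go back to [1]. The present one contains the scheme of [2] when the errors vanish and the coefficients are bounded away from $0$.

**Example 4.1** Let $f=g+J$, where $g$ and $J$ are lower semicontinuous and convex, and $\nabla g$ is $L$-Lipschitz. For $x_0,x_1\in\operatorname{dom}J$, consider the inertial forward-backward method [15]

$$x_{k+1}=\operatorname{prox}_{sJ}\big(x_k-s\nabla g(x_k)+\gamma d_k\big),\qquad d_k=x_k-x_{k-1},$$

with $0\le\gamma<1$ and $0<s<2(1-\gamma)/L$. The descent lemma and the convexity of $J$ give

$$f(x_{k+1})+\Big(\frac1s-\frac L2-\frac\gamma{2s}\Big)\|d_{k+1}\|^2\le f(x_k)+\frac\gamma{2s}\|d_k\|^2.$$

Choose $\delta>0$ with $\delta^2/2$ strictly between the two coefficients, and set $z_k=(x_k,x_k+\delta d_k)$. Then (H1) and (H3) hold. So does (H2), because

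$$\nabla g(x_{k+1})-\nabla g(x_k)+(\gamma d_k-d_{k+1})/s\in\partial f(x_{k+1}).$$

### 4.1 Convergence results

The usual KL argument bounds the remaining length of the sequence in terms of $\omega_H$. We show that $\mu_H$ can be used instead. For steepest descent curves, estimates of this kind follow from [14] without definability.

**Theorem 4.2** *Let $f$ be a tame convex function and assume (H1)–(H3). Then $(x_k)$ converges to some $\bar x\in S$, and $H_k\to0$. Moreover, for all $k\ge1$,*

$$\|x_k-\bar x\|\le\sum_{j\ge k}\Delta_j\le K\mu_H(H_k). \tag{17}$$

*The constant $K$ depends only on $a,c,c_1,c_2$ and on the constant $C$ of Theorem 3.4 for $H$.*

**Proof.** Set $\ell_k=\sum_{j\ge k}\Delta_j$. Let $\bar z\in S_H$ and $R>0$ be such that $\|z_j-\bar z\|\le R$ for all $j\ge k$. Write $\sigma=\sigma_H(\cdot\,;\bar z,R)$.

Consider first an index $j\ge k$ with $H_{j+1}\ge H_j/2>0$. By (H2), we have $\Delta_j>0$ and $c/\Delta_j\le\sigma(H_{j+1})$. By (H1) and the monotonicity of $\sigma$,

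$$\Delta_j\le\frac{\sigma(H_{j+1})}{ac}(H_j-H_{j+1})\le\frac1{ac}\int_{H_{j+1}}^{H_j}\sigma(t/2)\,dt.$$

At the other indices, $\Delta_j\le\sqrt{H_j/a}$ and the value is at least halved. Their total contribution is at most $4\sqrt{H_k/a}$. Using (7) and (16), we obtain

$$\ell_k\le\frac{2C}{ac}\Big(\mu_H(H_k)+\sqrt{R\,\mu_H(H_k)}\Big)+\frac4{\sqrt a}\,\mu_H(H_k). \tag{18}$$

The sequence $(z_j)$ is bounded, so (18) applies with a large $R$. Hence $\ell_1<\infty$, and $(x_k)$ converges to some $\bar x$. By (H3), $z_k\to(\bar x,\bar x)$.

If $H_k$ decreased to a limit $H_\infty>0$, then (H2) would give $c\le\Delta_k\,\sigma_H(H_\infty)$ for all $k$, which is impossible. So $H_k\to0$, and $\bar x\in S$ by lower semicontinuity.

Suppose that $\ell_k>0$, since otherwise (17) is trivial. By (H3), we may apply (18) again with $\bar z=(\bar x,\bar x)$ and $R=(c_1+c_2)\ell_k$. This gives $\ell_k\le C'\big(\mu_H(H_k)+\sqrt{\ell_k\,\mu_H(H_k)}\big)$, and (17) follows by solving for $\ell_k$. ⊠

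### 4.2 Complexity and the one-dimensional worst-case proximal sequence

Let $m$ be a conditioner and $\varphi=m^{-1}$, which is convex and increasing. Following [6, 2], the $\lambda$-one-dimensional worst-case proximal sequence is given by

$$\alpha_{k+1}=\operatorname{prox}_{\lambda\varphi}(\alpha_k)=\operatorname*{argmin}_{0\le\beta\le\alpha_k}\Big\{\varphi(\beta)+\frac{(\beta-\alpha_k)^2}{2\lambda}\Big\}. \tag{19}$$

The map $\operatorname{prox}_{\lambda\varphi}$ is nondecreasing. For $\beta^+>0$,

$$\beta^++\lambda\varphi'(\beta^+)\le\beta\ \Longrightarrow\ \beta^+\le\operatorname{prox}_{\lambda\varphi}(\beta). \tag{20}$$

In [6], $\varphi$ is the inverse of a desingularizing function. Here an error bound is enough.

**Theorem 4.3** *Let $f$ be a tame convex function and assume (H1)–(H3). Let $m$ be a conditioner of $H$, for instance $\mu_H$. Set $\varphi=m^{-1}$ and $\eta=\lim_{\beta\to0}\varphi''(\beta)\in[0,2]$. Let $\lambda>0$ satisfy $\lambda+\eta\lambda^2/2<ac^2$. Then there is $k_0$ such that*

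$$H(z_k)\le\varphi(\alpha_k),\qquad\|x_k-\bar x\|\le K\alpha_k\qquad\forall k\ge k_0,$$

*where $(\alpha_k)$ is given by (19) with $\alpha_{k_0}=m(H_{k_0})$.*

**Proof.** The limit $\eta$ exists by (O2). It lies in $[0,2]$ because $\varphi$ is convex and $\varphi(\beta)\le\beta^2$ near $0$ by (16). Choose $\varepsilon\in(0,1)$ with

$$\lambda+(\eta+\varepsilon)\lambda^2/2\le(1-\varepsilon)^2ac^2.$$

For large $k$, put $\beta_k=m(H_k)$. By (H3) and (17), $\|z_k-(\bar x,\bar x)\|\le(c_1+c_2)K\beta_k$. Theorem 3.7 therefore gives $|\partial H|(z_k)\ge(1-\varepsilon)\varphi'(\beta_k)$ for all large $k$ with $\beta_k>0$.

Let $k$ be large with $\beta_{k+1}>0$. Set $P=\varphi'(\beta_{k+1})$ and $D=\beta_k-\beta_{k+1}$. By (H2), $\Delta_k\ge c(1-\varepsilon)P$. By (H1) and Taylor's formula,

$$(1-\varepsilon)^2ac^2P^2\le\varphi(\beta_k)-\varphi(\beta_{k+1})\le PD+\frac{\eta+\varepsilon}2D^2.$$

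The choice of $\varepsilon$ forces $D\ge\lambda P$. By (20), $\beta_{k+1}\le\operatorname{prox}_{\lambda\varphi}(\beta_k)$, and this is also true when $\beta_{k+1}=0$. By induction, $\beta_k\le\alpha_k$ for $k\ge k_0$. Together with (17), this gives both estimates. ⊠

For the proximal point algorithm, the comparison holds asymptotically with no loss in the step size.

**Theorem 4.4** *Let $f$ be a tame convex function. Let $m$ be a conditioner of $f$ with $m\gtrsim\sqrt t$, and set $\varphi=m^{-1}$. Let $x_{k+1}=\operatorname{prox}_{sf}(x_k)$ with $s>0$. For every $\lambda\in(0,s)$ and all large $k$,*

$$m(f(x_{k+1}))\le\operatorname{prox}_{\lambda\varphi}\big(m(f(x_k))\big). \tag{21}$$

**Proof.** It is classical [3] that $f(x_k)$ decreases to $0$, that $(x_k)$ is Fejér monotone with respect to $S$, and that it converges to some $\bar x\in S$. Hence $\|x_k-\bar x\|\le2d(x_k,S)$. Since $m\gtrsim\sqrt t$, there is $M$ such that $\varphi'(\beta)\le\varphi(2\beta)/\beta\le M\beta$ near $0$.

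For large $k$, write $t=f(x_k)$, $t^+=f(x_{k+1})$, $\beta=m(t)$ and $\beta^+=m(t^+)$. If $(1+sM)\beta^+\le\beta$, then (21) follows from (20), or is trivial when $\beta^+=0$.

Otherwise, we have $0<t^+<t$. For $\tau\in[t^+,t)$, let $y_\tau$ be the projection of $x_k$ onto $[f\le\tau]$. Note that $y_{t^+}=x_{k+1}$. By Lemma 2.1, $f(y_\tau)=\tau$ and

$$\|y_\tau-\bar x\|\le2\beta\le2(1+sM)\,m(\tau).$$

Put $\kappa=\sqrt{\lambda/s}$. For large $k$, Theorem 3.7 gives $m'(\tau)|\partial f|(y_\tau)\ge\kappa$ on $[t^+,t)$. Using this at $\tau=t^+$, and then the last part of Lemma 2.1, we obtain

$$s\kappa\,\varphi'(\beta^+)\le s\,|\partial f|(x_{k+1})\le\|x_k-x_{k+1}\|\le\frac{\beta-\beta^+}\kappa.$$

Since $s\kappa^2=\lambda$, relation (20) completes the proof. ⊠

**Remark 4.5**

1. For $f=\varphi(|\cdot|)$ on the real line, (21) is an equality with $\lambda=s$. So the worst case is asymptotically one-dimensional.

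2. If $f\ge\frac\gamma2d(\cdot,S)^2$ near $S$, then (21) gives $f(x_{k+1})\le\big((1+s\gamma)^{-2}+o(1)\big)f(x_k)$. This is the rate for the quadratic $\gamma x^2/2$, obtained without smoothness or uniqueness of the minimizer.

3. Definability is needed. Let $f$ interpolate $x^2/2$ affinely between the points $\pm2^{-j}$, $j\in\mathbb Z$, with $f(0)=0$. Then $f$ is convex and $f(x)\ge x^2/2$. For $s=4/3$, the points $x_k=2^{-k}$ form a proximal sequence, and $f(x_{k+1})/f(x_k)=1/4>(1+s)^{-2}$.

### 4.3 Conclusion

For tame convex functions, the canonical conditioner is concave near $0$, and its square root is desingularizing. The conditioner itself is asymptotically the smallest desingularizing function, for all such functions with a given solution set, exactly when that set is a polytope. For any other solution set, and in a structure closed under primitives, the conditions (14) describe all the possibilities up to constants. In every case, the conditioner of the energy controls the descent methods of Section 4.

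The estimates (7) and (17) are global. By contrast, the level in Theorem 3.7 and the index $k_0$ in Theorem 4.3 are not explicit, and we have not treated schemes with computational errors.
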